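# Student Meets de Finetti

Claude

*Autonomous unpublished manuscript*

**Summary.** The t-statistic of $n$ independent centered normal observations has Student's distribution. We ask whether that distribution, at one sample size, forces normality. For exchangeable sequences the answer is complete. For every $n\ne4$ we construct an infinite exchangeable sequence whose population, in de Finetti's sense, is almost surely non-normal, and whose t-statistic for $n$ observations has *exactly* Student's distribution. For $n=4$ there is no such sequence.

Independent observations behave differently. For every $n\ge3$ other than 5, Student's distribution characterizes the normal law among densities analytically close to it, such as that of a normal variable plus small sub-Gaussian noise. The exchangeable examples are mixtures of such densities. Both results depend on the values of the Gegenbauer polynomials at $1/\sqrt n$, which we study $p$-adically.

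## 1. Introduction.

**Student's theorem, backwards.** Suppose your t-test has exactly its advertised size at every level. May you conclude that your data are normal? For $n\ge2$ let

$$T_n=\frac{\sqrt n\,\overline Y}{s},\qquad s^2=\frac1{n-1}\sum_{j=1}^n(Y_j-\overline Y)^2 .$$

Say that $T_n$ *is Student* if $s>0$ almost surely and $T_n$ has the t-distribution with $n-1$ degrees of freedom.

Elton and Gardner [4] give a concrete proof of the forward direction. One Householder reflection exchanges $e=(1,\dots,1)/\sqrt n$ with the first basis vector $e_1$, and turns a normal sample into $\sqrt n\,\overline Y$ and $n-1$ independent residuals. The angle between those two vectors, whose cosine is $1/\sqrt n$, turns out to govern the converse.

For i.i.d. observations the question goes back to Mauldon [10], and for $n=2$ the answer is no. Replacing two centered normal observations by their reciprocals preserves $|T_2|$ and the symmetry of its law. Bondesson [2] obtained normality, under side conditions that include finite moments, when $T_n$ is Student for *all* $n$. Giné, Götze and Mason [5] determined when $T_n$ is asymptotically standard normal. For one fixed $n\ge3$, the closest published result we know is Jonsson's [6], which shows that the population must be symmetric.

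**Student with de Finetti.** Rotation invariance of the sample is enough to make $T_n$ Student (see Efron [3]), and other dependent examples of fixed length are known [11, 14]. But suppose the sample is the beginning of an infinite exchangeable sequence. By de Finetti's theorem, a distribution $F$, the *population*, is then drawn at random, and the observations are i.i.d. from $F$. Rotation invariance of the whole sequence forces $F$ to be centered normal [7]. Does Student's distribution force this too?

Let $\varphi$ be the standard normal density. Let $\mathcal N_\eta$ be the set of probability densities $\varphi(x)w(x)$, where $w$ is entire and $|w(z)|\le3e^{\eta|z|^2}$. For example, it contains the density of $Z+V$ if $Z$ is standard normal and $V$ is independent of $Z$ with $Ee^{tV}\le e^{\eta t^2}$ for all real $t$. In that case $w(z)=Ee^{zV-V^2/2}$.

**Theorem 1.** *For every $n\ge2$ with $n\ne4$, there is an infinite exchangeable sequence whose population is almost surely non-normal and for which $T_n$ is Student. If $n\ge3$, then for any given $\eta>0$ the population can be taken to have, almost surely, a symmetric density in $\mathcal N_\eta$.*

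Many characterizations are proved by an inequality in which only the normal law gives equality. Averaging over the population of Theorem 1 rules out such a proof here, if the inequality is linear in the law of $T_n$.

**Corollary 2.** *Let $n\neq4$ and let $\psi$ be bounded and measurable. If the centered normal laws minimize $E\psi(T_n)$ among i.i.d. samples with a density, then some non-normal law also minimizes it.*

**Student without de Finetti.** One might now expect i.i.d. counterexamples in $\mathcal N_\eta$ as well. A nonlinear argument shows that the mixing is essential.

**Theorem 3.** *For every $n\ge3$ with $n\ne5$ there is an $\eta>0$ with the following property. If the observations are i.i.d. with density in $\mathcal N_\eta$, and $T_n$ is Student, then they are centered normal.*

Let $P_l$ be the polynomials orthogonal for the weight $(1-x^2)^{(n-3)/2}$ on $[-1,1]$, with $P_l(1)=1$, and put

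$$\mu_l=P_l(1/\sqrt n).$$

These numbers are the multipliers of the problem linearized at the normal law. Always $\mu_2=0$, which reflects scale invariance. Theorem 3 needs the other even ones to be non-zero.

**Theorem 4.** *If $n=3$ or $n\ge6$, then $\mu_l\ne0$ for every even $l\ge4$.*

The case $n=3$ concerns Legendre polynomials, and was treated arithmetically by Mangoubi and Weller Weiser [9]. We include a proof of it for completeness.

Finally, a short computation shows that Theorem 1 cannot include $n=4$, and cannot hold for $n$ and $n+2$ at once.

**Proposition 5.** *For an infinite exchangeable sequence, the population is almost surely centered normal if either (a) $T_4$ is Student, or (b) $T_n$ and $T_{n+2}$ are both Student for some $n\ge3$.*

*Remark.* We do not settle the unrestricted i.i.d. problem for $n=3$ or $n\ge5$. Theorem 3 would also hold for $n=5$ if the integers $5^{l/2}\mu_l=-3,11,-13,\dots$ ($l=4,6,8,\dots$) never vanish. We have not proved that.

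## 2. Gegenbauer Polynomials at Householder's Angle.

From now on $n\ge3$. Let $C=e\cdot Y/|Y|$, where $Y=(Y_1,\dots,Y_n)$. Then $T_n=\sqrt{n-1}\,C/\sqrt{1-C^2}$. For normal samples, $C$ has density proportional to $(1-x^2)^{(n-3)/2}$. Since $C$ is bounded,

$$T_n\text{ is Student}\iff EP_l(C)=0\ \text{ for all }l\ge1.\tag{1}$$

If the population is symmetric, the conditions for odd $l$ and for $l=2$ hold automatically.

We use the following standard facts [12, 13]. The zeros of $P_l$ are simple, $|P_l|\le1$ on $[-1,1]$, and

$$(1-x^2)P_l''-(n-1)xP_l'+l(l+n-2)P_l=0,\tag{2}$$

$$(l+n-2)P_{l+1}=(2l+n-2)xP_l-lP_{l-1},\tag{3}$$

$$\sum_l\binom{l+n-3}{l}P_l(x)r^l=(1-2xr+r^2)^{1-n/2},\tag{4}$$

$$P_{2m}(x)={}_2F_1\!\left(-m,\,m+\tfrac{n-2}2;\,\tfrac{n-1}2;\,1-x^2\right).\tag{5}$$

Let $U$ be the unit sphere of $e^\perp$, with uniform probability $du$, and put $\zeta(u)=e+iu$. The dot product will be bilinear, so $\zeta\cdot\zeta=0$. Laplace's formula is

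$$Z_l(x):=|x|^lP_l(e\cdot x/|x|)=\int_U(\zeta(u)\cdot x)^l\,du.\tag{6}$$

On the unit sphere, $Z_l$ is orthogonal to all polynomials of degree less than $l$. For a function $g$ of one variable, write $g^{\otimes n}(x)=g(x_1)\cdots g(x_n)$.

The next lemma is the only place where the construction uses $n\neq4$.

**Lemma 6.** *Let $n\ne4$ and let $l\ge4$ be even. As $g$ ranges over the non-negative even polynomials with $g(0)=1$, the number $p_l(g)=Z_l(\partial)g^{\otimes n}(0)/l!$ takes both signs.*

*Proof.* Only the coefficients of $g$ through degree $l$ matter. Those of $x^2,\dots,x^l$ can be prescribed freely, by squaring a truncated power series for the square root. If $\mu_l\ne0$, prescribe $1+\alpha x^l$, which gives $p_l(g)=n\alpha\mu_l$. This covers $l=4,6,8$, since (3) gives

$$n^2\mu_4=-\frac{2(n+4)}{n+1},\quad n^3\mu_6=\frac{16(n-2)(n+6)}{(n+1)(n+3)},\quad n^4\mu_8=-\frac{12(n-4)(n+8)(11n-15)}{(n+1)(n+3)(n+5)}.$$

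If $l\ge10$ and $\mu_l=0$, prescribe $1+x^4+\alpha x^{l-4}$. Since $2(l-4)>l$, the number $p_l(g)$ is affine in $\alpha$. Its slope is a positive multiple of $z_4$, where $z_j$ is the coefficient of $x_1^{l-j}x_2^j$ in $Z_l$. So it suffices to show $z_4\neq0$.

Put $a_k=n^{-k/2}P_l^{(k)}(1/\sqrt n)$ and $\Lambda=l(l+n-2)$. Then $a_0=0$ and $a_1\ne0$. Equation (2) and its first two derivatives give

$$a_2=a_1,\qquad(n-1)a_3=(2n-\Lambda)a_1,\qquad(n-1)a_4=(2n+2)a_3.$$

The even part in $\phi$ of $\sum_j z_j\cos^{l-j}\phi\,\sin^j\phi=P_l\big((\cos\phi+\sin\phi)/\sqrt n\big)$ is

$$a_0+\tfrac12(a_2-a_1)\phi^2+\tfrac1{24}(a_1-a_2-6a_3+a_4)\phi^4+\cdots.$$

Hence $z_0=z_2=0$ and $z_4=(n-2)(\Lambda-2n)a_1/\big(6(n-1)^2\big)\ne0$. □

*Proof of Theorem 4.* Put $d=n-1$ and $l=2m$, with $m\ge2$. By (5),

$$\mu_l=\sum_{j=0}^m A_j,\qquad A_j=\frac{(d/n)^j}{j!}\prod_{i=0}^{j-1}\frac{(i-m)(2i+2m+d-1)}{d+2i}.$$

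The sum $A_0+A_1=(1-m)(2m+d+1)/n$ is non-zero, and its numerator reappears as the factor $i=1$ of every later term. Dividing by it, we must show that $1+\sum_{j\ge2}R_j\ne0$, where

$$R_j=\frac{(d/n)^{j-1}\prod_{0\le i<j,\ i\ne1}(i-m)(2i+2m+d-1)}{j!\,\prod_{0<i<j}(d+2i)}.$$

Write $[r]_p$ for the power of the prime $p$ in the rational number $r$. It suffices to find a prime $p$ with $[R_j]_p>1$ for all $j$.

Consider an arithmetic progression of non-zero integers with difference prime to $p$. A product of $k$ consecutive terms is divisible by $[k!]_p$. A product of $k+1$ consecutive terms has $p$-part at most $[k!]_p$ times the largest $p$-part of a term. To see the latter, delete a term with largest $p$-part; each remaining term has $p$-part at most that of its distance from the deleted one.

Let $p$ divide $d$, and put $Q=[d]_p$. Apply these facts with $k=j-2$. If $p$ is odd, we get

$$[R_j]_p\ge\frac{Q^{j-1}}{[j(j-1)]_p\,\max_{0<i<j}[d+2i]_p}.\tag{7}$$

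For $j\le Q$ we have $[d+2i]_p=[i]_p$, so the denominator is at most $j(j-1)<3^{j-1}$. For every $j$ it is at most $j(d+2j-2)$, a bound that grows by a factor less than 3 at each step from $j=4$ on. So $p$ works if

$$Q^Q>(Q+1)(d+2Q).\tag{8}$$

If $p=2$, use $d+2i=2(d/2+i)$ and $[j!]_2\le2^{j-1}$ to get

$$[R_j]_2\ge\frac{(Q/4)^{j-1}}{\max_{0<i<j}[d/2+i]_2}.$$

The denominator is at most $j-1$ when $j\le Q/2$, and always at most $d/2+j-1$. So the prime 2 works if

$$Q\ge8\quad\text{and}\quad(Q/4)^{Q/2}>d.\tag{9}$$

Now let $Q_2=[d]_2$, and let $Q_1$ be the largest $[d]_p$ with $p$ odd. The odd part of $d$ is a product of distinct odd numbers in $[3,Q_1]$, so $d\le Q_2Q_1^{(Q_1-1)/2}$.

If $Q_2>4Q_1$, then $d\le4(Q_2/4)^{Q_2/8}$, and (9) holds. If $Q_2\le4Q_1$ and $Q_1\ge5$, then

$$(Q_1+1)(d+2Q_1)<5Q_1^{(Q_1+3)/2}\le Q_1^{Q_1},$$

and (8) holds. Since $d=3,4$ are excluded, only $d=2,6,12,24$ remain.

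For $d=6,12,24$ take $p=3$. The right side of (7) exceeds 1 for $j\le3$ as before, and for $j\ge6$ because $3^5>6(d+10)$. By inspection it also exceeds 1 for $j=4,5$, except when $d=12$ and $j=4$. In that case

$$R_4=\frac1{56\cdot13^3}\prod_{i=0,2,3}(i-m)(2i+2m+11),$$

which is $1$ modulo 3 if $m\equiv1\pmod 3$, and $0$ otherwise. So $1+\sum R_j$ is still non-zero modulo 3.

For $d=2$, read the sum backwards. The numbers $B_k=A_{m-k}/A_m$ are

$$B_k=\frac{(-3)^k\binom mk^2k!}{\prod_{0\le i<k}(4m-2i-1)}.$$

If $m$ is even, then $B_0=1$ and all the others are 2-adically even. If $m$ is odd, group the terms in pairs:

$$B_0+B_1=-\frac{(m-1)(3m-1)}{4m-1},\qquad B_2+B_3=-B_2\,\frac{m^2-8m+9}{4m-5}.$$

The second pair has the same 2-part as $(m-1)^2$. For $r\ge2$, the ratio $B_{2r+1}/B_{2r}$ is a 2-adic unit and $(m-1)(m-3)$ divides $B_{2r}$ 2-adically, so $4(m-1)$ divides that pair. One of $3m-1$ and $m-1$ is $2$ modulo 4, and the other is $0$. Thus $\sum B_k/(m-1)\equiv2\pmod4$. □

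## 3. Application to Exchangeable Samples.

Fix $n\ne4$. The plan is to start with one non-normal population, and repair its violations of (1) by mixing in others. Each repair makes new errors, which must be smaller than the old ones. Small perturbations will do for any finite number of degrees $l$. For large $l$ we use $n$ oscillating perturbations whose *product* makes the repair.

Let $0<\eta\le\frac12$, and let $\gamma_\eta$ be the centered normal law with covariance $\eta I$, in any dimension. Let $\mathcal H$ be the set of even entire functions $h$, non-negative on $\mathbb R$, with

$$|h(z)|\le\tfrac32e^{|z|^2/2}\qquad\text{and}\qquad\int h\,d\gamma_\eta\ge\tfrac12.$$

Let $F_h$ be the probability proportional to $h\,d\gamma_\eta$. After rescaling by $1/\sqrt\eta$, its density lies in $\mathcal N_\eta$.

**Lemma 7.** *For each $l\ge1$ there are a constant $c_l>0$ and a random vector $V_l$, whose law is a mixture of the $\gamma_\tau$ with $0<\tau<\eta$, such that*

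$$\int P_l(e\cdot x/|x|)\,G\,d\gamma_\eta=c_l\lambda_l(G),\qquad\text{where}\quad\lambda_l(G)=\frac1{l!}E\big[(Z_l(\partial)G)(V_l)\big],$$

*for every entire function $G$ on $\mathbb C^n$ that is $O(e^{|z|^2/2})$.*

*Proof.* Insert $|x|^{-l}=\Gamma(l/2)^{-1}\int_0^\infty t^{l/2-1}e^{-t|x|^2}dt$. The measure $e^{-t|x|^2}\gamma_\eta$ equals $(\tau/\eta)^{n/2}\gamma_\tau$, with $\tau=\eta/(1+2\eta t)$. Because $\zeta\cdot\zeta=0$,

$$(\zeta\cdot\partial)^le^{-|x|^2/2\tau}=(-\zeta\cdot x/\tau)^le^{-|x|^2/2\tau}.$$

So (6) and integration by parts give $\int Z_lG\,d\gamma_\tau=\tau^l\int Z_l(\partial)G\,d\gamma_\tau$. It remains to normalize the finite measure $t^{l/2-1}\tau^{l+n/2}dt$. □

Put $\kappa_l=\int_U(1-u\cdot u')^l\,du$, which is the same for all $u'\in U$, and define

$$\omega_l=\frac{l!}{\kappa_l\,(l/2)^{l/2}\exp(-l/2)}.$$

Since $\kappa_l^{1/l}\to2$, Stirling's formula gives

$$\omega_l^{2/l}\sim\frac l2\exp(-1).\tag{10}$$

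Let $\mathcal B$ be the Banach space of real sequences $a=(a_4,a_6,\dots)$ with norm $\|a\|=\sum\omega_l|a_l|$. Let $\mathbf f_l$ have $1/\omega_l$ in place $l$ and zeros elsewhere. Write $\lambda(G)=(\lambda_4(G),\lambda_6(G),\dots)$. For a finite positive measure $\Pi$ on $\mathcal H$, put $\lambda(\Pi)=\int\lambda(h^{\otimes n})\,\Pi(dh)$, coordinate by coordinate. Each coordinate of the integrand is bounded on $\mathcal H$.

**Lemma 8.** *If $\eta$ is small enough, there is an $M<\infty$ such that, for every even $l\ge4$ and each sign, some positive measure $\Pi_l^\pm$ on $\mathcal H$ has mass at most $M$ and satisfies*

$$\|\lambda(\Pi_l^\pm)\mp\mathbf f_l\|\le\tfrac12.$$

We first show how this gives the theorem, by the iteration familiar from the open mapping theorem.

*Proof of Theorem 1.* The case $n=2$ was done in the introduction. For $a\in\mathcal B$, put

$$\Pi[a]=\sum_l\omega_l|a_l|\,\Pi_l^{-\operatorname{sgn}a_l}.$$

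This measure has mass at most $M\|a\|$, and $\|a+\lambda(\Pi[a])\|\le\|a\|/2$.

Choose a non-constant polynomial $h_*\in\mathcal H$, so that $F_{h_*}$ is not normal. The sequence $a^0=\lambda(h_*^{\otimes n})$ has finitely many non-zero terms. Define $a^{j+1}=a^j+\lambda(\Pi[a^j])$. Let $\Pi$ be the unit mass at $h_*$ plus $\sum_j\Pi[a^j]$. It is finite, and $\lambda(\Pi)=\lim a^j=0$.

Delete from $\Pi$ all $h$ for which $F_h$ is normal. They contribute zero to $\lambda(\Pi)$, and $h_*$ survives. Draw $h$ with probability proportional to $(\int h\,d\gamma_\eta)^n\,\Pi(dh)$, and then sample independently from $F_h$. By Lemma 7, $EP_l(C)=0$ for all even $l\ge4$. The population is symmetric, so (1) shows that $T_n$ is Student. Rescaling puts its density in $\mathcal N_\eta$. Small $\eta$ suffices, since these classes increase with $\eta$. □

**Making one harmonic at a time.** The building blocks are $h_0(z)=e^{z^2/2}$ and Bargmann's coherent states [1], $k_c(z)=e^{cz-|c|^2/2}$ for $c\in\mathbb C$. They satisfy

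$$|h_0(z)|=e^{|z|^2/2-(\operatorname{Im}z)^2},\qquad|k_c(z)|=e^{|z|^2/2-|z-\bar c|^2/2}.\tag{11}$$

Consequently, for any $b\in\mathbb C^n$ and any numbers $\xi_j$ of modulus one,

$$h=h_0+\frac1{8n}\sum_{j=1}^n\Big[\xi_j(k_{b_j}+k_{-b_j})+\bar\xi_j(k_{\bar b_j}+k_{-\bar b_j})\Big]\tag{12}$$

belongs to $\mathcal H$.

Choose the $\xi_j$ uniformly at random subject to $\prod\xi_j=\chi$. A monomial $\prod\xi_j^{r_j}$, with integer exponents, has mean zero unless all the $r_j$ are equal. Expand $h^{\otimes n}$ and average. Up to the order of the factors, four kinds of product survive.

1. The product $h_0^{\otimes n}$.
2. The *wanted* products $\prod_jk_{c_j}(x_j)$, with $c=\pm b$ or $c=\pm\bar b$.
3. The *mixed* products, with $c_j=\sigma_jb_j$ for all $j$, or $c_j=\sigma_j\bar b_j$ for all $j$, where the signs $\sigma_j$ are not all equal.
4. The *balanced* products. These have $m_j$ factors $k_{\pm b_j}$ and $m_j$ factors $k_{\pm\bar b_j}$ for each $j$, and $r=n-2\sum m_j<n$ factors $h_0$.

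We must make the last two kinds small. Let $\mathcal C=\{z\zeta(u):z\in\mathbb C,\ u\in U\}$. This closed cone is invariant under conjugation and permutations. If $w\in\mathcal C$ is non-zero, then $\sum w_j^2=0$, and the $w_j$ lie on a straight line that misses the origin.

Call a product *resonant* if some $w\in\mathcal C$ has $w_j=\bar c$ whenever the $j$th factor is $k_c$, and $w_j$ real whenever it is $h_0$. By (11), this says that the product attains modulus $e^{|w|^2/2}$ somewhere on $\mathcal C$. Using $c$ in place of $\bar c$ gives the same definition.

**Lemma 9.** *For every real $\theta$ there is a $u\in U$ such that, with $b=e^{i\theta}\zeta(u)$, no mixed or balanced product is resonant.*

*Proof.* Since $U$ is a sphere of dimension at least one, we can avoid the zeros of any finite set of polynomials that are not identically zero on $U$. First require that the $u_j$ be distinct, and that every $b_j$ have non-zero real and imaginary parts.

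The $b_j$ are then distinct points of a line $\ell$ missing the origin. In a mixed product two signs agree, say they are positive. The line through those two points is $\ell$, while a point with the other sign lies on the disjoint line $-\ell$. So the product is not resonant. The same applies to $\bar b$.

Suppose a balanced product is resonant, and pick $p$ with $m_p>0$. The line containing the $w_j$ passes through one of $\pm b_p$ and one of $\pm\bar b_p$. Either it is horizontal and has no real point, or it is vertical and its real point is $\pm\operatorname{Re}b_p$. In both cases $\sum w_j^2=0$ gives

$$q(u):=2\sum_jm_j\operatorname{Re}(b_j^2)+r(\operatorname{Re}b_p)^2=0.$$

It suffices to show that $q$ is not identically zero on $U$. Since $\sum m_j\le n/2$, there is a $k$ with $m_k=0$. The odd part of $q$ is

$$-n^{-1/2}\sin2\theta\,\Big(4\sum_jm_ju_j+ru_p\Big).$$

If $\sin2\theta\ne0$, this is non-zero on $e^\perp$, because its coefficients at $p$ and $k$ differ.

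If $\sin2\theta=0$, use $\sum u_j^2=1$ to write $q=\sum q_ju_j^2$. Were it zero on $U$, the vectors $(e_i-e_j)/\sqrt2$ would give $q_i+q_j=0$ for all $i\neq j$. As $n\ge3$, every $q_j$ would vanish. But $q_p-q_k$ equals $-2m_p$ or $2m_p+r$. □

*Proof of Lemma 8.* Take $\theta$ and $u$ as in Lemma 9, and let $b=Be^{i\theta}\zeta(u)$ with $B\ge0$. For a mixed or balanced product $G$, (11) gives $|G(w)|=e^{|w|^2/2-D}$, where

$$D=\tfrac12\sum_{\text{factors }k_{c_j}}|w_j-\bar c_j|^2+\sum_{\text{factors }h_0}(\operatorname{Im}w_j)^2.$$

This is homogeneous of degree two in $(w,B)$. It is positive on the compact set where $w\in\mathcal C$, $B\ge0$ and $|w|^2+B^2=1$. For $B>0$ that is Lemma 9, and for $B=0$ it holds because no $w_j$ vanishes.

Positivity persists for nearby $\theta$ with the same $u$. Cover the circle by finitely many arcs. We obtain a step function $u(\theta)$ and an $\varepsilon\in(0,1)$, depending only on $n$, such that for $b=Be^{i\theta}\zeta(u(\theta))$ and all mixed and balanced products,

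$$D\ge\varepsilon(|w|^2+B^2)\qquad(w\in\mathcal C).\tag{13}$$

Assume from now on that $\eta\le\varepsilon/(2n)$.

*Large $l$.* Take $B^2=l/2$, let $\theta$ be uniform on $[0,2\pi)$, and put $\chi=\pm e^{-il\theta}$. Let $\Pi$ be the resulting law of the function (12). The product $h_0^{\otimes n}$ is rotation invariant, so it contributes nothing to $\lambda(\Pi)$.

For a wanted product $G=\exp(\pm b\cdot x-|b|^2/2)$ we have $|b|^2=l$. Also $E\exp(\pm b\cdot V_k)=1$, because $b\cdot b=0$. So for even $k$,

$$\lambda_k(G)=\frac{\exp(-l/2)\,Z_k(b)}{k!}=\frac{\exp(-l/2)\,B^k\kappa_k}{k!}\,e^{ik\theta}.$$

This does not involve $u(\theta)$. Multiplying by $\chi$ and averaging over $\theta$ leaves exactly $\pm\mathbf f_l$. The products with $\pm\bar b$ give the same result. Counting the orders of the factors, the wanted products contribute $\pm A\mathbf f_l$, where $A=4\,n!\,(8n)^{-n}$.

Now let $G$ be mixed or balanced. A real shift $v$ of the argument multiplies $|k_c(w)|$ by $e^{v\operatorname{Re}c}$, and $|h_0(w)|$ by $e^{v\operatorname{Re}w+v^2/2}$. If $v$ is centered normal with variance at most $\eta\le\frac12$, then $Ee^{av+v^2/2}\le\sqrt2\,e^{\eta a^2}$. Also $|c_j|\le B$, since $u_j^2\le1-1/n$. For $w=z\zeta(u')$ we have $|w|^2=2|z|^2$, so (13) gives

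$$E|G(w+V_k)|\le2^{n/2}e^{(1/2-\varepsilon+\eta)|w|^2-(\varepsilon-n\eta)B^2}\le2^{n/2}e^{(1-\varepsilon)|z|^2-\varepsilon l/4}.$$

By (6), $\lambda_k(G)$ is the coefficient of $z^k$ in $\int_UE\,G(z\zeta(u')+V_k)\,du'$. Cauchy's estimate on the circle $|z|^2=k/(2-2\varepsilon)$ yields

$$|\lambda_k(G)|\le2^{n/2}e^{-\varepsilon l/4}\,e^{k/2}\left(\frac{2(1-\varepsilon)}k\right)^{k/2}.$$

By (10) and the root test, $\sum_k\omega_k|\lambda_k(G)|=O(e^{-\varepsilon l/4})$, with a constant depending only on $n$. The moduli of the coefficients in the expansion of $h^{\otimes n}$ sum to $(3/2)^n$. Thus $\Pi_l^\pm=\Pi/A$ works for all $l$ beyond some $l_0$, and its mass is $1/A$.

*Small $l$.* Let $K\subset\mathcal B$ be the closed convex cone generated by the $\lambda(h^{\otimes n})$, with $h$ a polynomial in $\mathcal H$. We show by induction that $K$ contains every $\pm\mathbf f_l$.

Take $g$ as in Lemma 6, and put $h(x)=g(tx)$. For small $t>0$ this lies in $\mathcal H$, and

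$$\lambda_k(h^{\otimes n})=t^k\big(p_k(g)+O(t^2)\big).$$

These numbers vanish for $k>n\deg g$. By the induction hypothesis we may delete the coordinates $k<l$ and stay in $K$. Dividing by $t^l$ and letting $t\to0$ gives $p_l(g)\mathbf f_l\in K$. Lemma 6 supplies both signs.

So suitable finite measures $\Pi_l^\pm$ exist for the finitely many $l\le l_0$. Take $M$ to be the largest of their masses and $1/A$. □

## 4. Application to Independent Samples.

For an i.i.d. sample put $L(t)=Ee^{-tY_1^2}$. The following lemma is Jonsson's [6].

**Lemma 10.** *For an i.i.d. sample with no atom at zero, $EC^2\ge1/n$, with equality only if the population is symmetric.*

*Proof.* Writing $|Y|^{-2}=\int_0^\infty e^{-t|Y|^2}dt$ gives

$$nEC^2-1=n(n-1)\int_0^\infty\big(EY_1e^{-tY_1^2}\big)^2L(t)^{n-2}\,dt.$$

If this vanishes, then $EY_1e^{-tY_1^2}=0$ for all $t>0$. Uniqueness of Laplace transforms gives symmetry. □

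*Proof of Theorem 3.* The case $n=4$ is contained in Proposition 5, so assume Theorem 4 applies.

First we make that theorem quantitative. By (4), the number $n^{l/2}\binom{l+n-3}{l}\mu_l$ is the coefficient of $y^l$ in $(1-2y+ny^2)^{1-n/2}$. It is an integer multiple of $4^{-l}$, because $(1-4y)^{-1/2}$ has integer coefficients. Since the binomial coefficient is at most $n^l$,

$$|\mu_l|\ge(4n^{3/2})^{-l}\qquad(l\ge4\text{ even}).\tag{14}$$

Let the density be $\varphi w$. By Lemma 10, $w=\sum w_kx^k$ is even. Cauchy's estimate gives $|w_k|\le3(6\eta/k)^{k/2}$ for $k\ge2$. With $\int\varphi w=1$, this implies $w_0=1+O(\eta)$ and $w_2=O(\eta)$.

Divide the observations by $\sigma$, where $\sigma^{-2}=1-2w_2/w_0$. Their density becomes proportional to $\varphi\,(1+\delta)$, where

$$1+\delta(x)=e^{(1-\sigma^2)x^2/2}\,w(\sigma x)/w_0,\qquad\delta(x)=\sum_{k\ge4}\delta_kx^k.$$

For small $\eta$ we have $|1+\delta(z)|\le4e^{O(\eta)|z|^2}$.

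For even $k$ let $m_k=\int_{\mathbb R^n}|x|^kd\gamma_1=n(n+2)\cdots(n+k-2)$, and define

$$\|\delta\|_R=\sum_k|\delta_k|\,m_kR^k.$$

Since $m_k\le(nk)^{k/2}$, Cauchy's estimate shows that, for each fixed $R$, this norm tends to zero uniformly as $\eta\to0$. Put $\rho=24n^{5/2}$ and $R=\sqrt n\,\rho$. Choose $\eta$ so small that

$$\|\delta\|_{R^2}<2^{-n}.\tag{15}$$

Expand $(1+\delta)^{\otimes n}$ in condition (1). The constant term contributes zero. For the linear terms put $\Delta(y)=\sum\delta_km_ky^k$, and let $\Delta_l$ be the average of $P_l(x_1)\Delta(x_1)$ over the unit sphere. Integrating out the radius and using the Funk–Hecke formula [12], we find that they contribute $n\mu_l\Delta_l$.

Among the other terms, a monomial of degree $k$ contributes zero if $k<l$, and at most $m_k$ in modulus otherwise. The product formula for $m_k$ gives $m_{2i+2j}\le\binom{i+j}im_{2i}m_{2j}$. Hence $m_k\le n^{k/2}\prod m_{k_j}$ whenever $k=k_1+\dots+k_n$ with all $k_j$ even. This justifies termwise integration, and shows that

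$$n|\mu_l\Delta_l|\le\rho^{-l}\sum_{j=2}^n\binom nj\|\delta\|_R^j\le2^n\rho^{-l}\|\delta\|_R^2.\tag{16}$$

The orthogonal expansion of $\Delta$ is $\sum_{l\text{ even}} d_l\Delta_lP_l$, where $d_l\le n^l$ is the dimension of the spherical harmonics of degree $l$. By (3), the moduli of the coefficients of $P_l$ sum to at most $3^l$. So (14) and (16) show that this expansion converges absolutely, coefficient by coefficient. The terms $l=0,2$ do not affect the powers $y^k$ with $k\ge4$. Therefore

$$\|\delta\|_1\le\sum_{l\ge4}(3n)^l|\Delta_l|\le2^n\|\delta\|_R^2\sum_{l\ge4}2^{-l}\le2^n\|\delta\|_1\|\delta\|_{R^2},$$

where the last step is the Cauchy–Schwarz inequality. By (15), $\delta=0$. □

## 5. The Exceptional Cases, by Hand.

The factor $n-4$ in $\mu_8$ tells us where to look for an obstruction. As in Lukacs's characterization of the gamma law [8], we reach a differential equation for a transform of the population.

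*Proof of Proposition 5.* Since $s>0$ almost surely, the population $F$ almost surely has no atoms. Lemma 10, applied conditionally on $F$, shows that $F$ is almost surely symmetric.

Put $A=\sqrt n\,C$, $D_j=Y_j^2/|Y|^2$ and $s_k=\sum D_j^k$. Given the $|Y_j|$, the signs are independent and fair. Averaging over them replaces $A^2,A^4,A^6,A^8$ by

$$1,\qquad3-2s_2,\qquad15-30s_2+16s_3,\qquad105-420s_2+140s_2^2+448s_3-272s_4.$$

Moments of the $D_j$ can be computed from $|Y|^{-2k}=\Gamma(k)^{-1}\int_0^\infty t^{k-1}e^{-t|Y|^2}dt$. Below, $L$ is the transform of Section 4 for the population $F$.

(a) For $n=4$ we have $9P_8(C)=A^8-7A^6+15A^4-10A^2+1$. Using $\sum D_j=1$, its average over signs is

$$16\sum D_i^2D_j^2-48\sum D_i^2D_jD_k+864\,D_1D_2D_3D_4,$$

where the sums run over the 6 and 12 distinct monomials of those shapes. It follows that

$$9E[P_8(C)\mid F]=16\int_0^\infty t^3\big(LL''-3L'^2\big)^2dt.$$

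The mean of this non-negative quantity is zero. So almost surely $LL''=3L'^2$, that is, $(L^{-2})''=0$. Thus $L(t)=(1+2\sigma^2t)^{-1/2}$ for some $\sigma>0$ depending on $F$. With symmetry, this makes $F$ centered normal.

(b) For samples of size $n$ put $\alpha_n=ED_1D_2$ and $\beta_n=ED_1D_2D_3$. By the formulas above, $EA^4$ and $EA^6$ determine them. Expanding the square gives

$$E\int_0^\infty\Big(1-L^2+\frac{2tL'}L\Big)^2L^{n-1}(-L')\,dt=\int_0^1(1-x^2)^2x^{n-1}dx-4\alpha_n+4\alpha_{n+2}+8\beta_n.$$

By hypothesis the right side has the same value as for a normal population, for which the integrand on the left vanishes. So almost surely $t(L^{-2})'=L^{-2}-1$. Again $L^{-2}$ is linear, and $F$ is centered normal. □
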